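# A Simpler Correctness Proof for a Generic Low-Rank Canonical Polyadic Decomposition Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short, self-contained proof that Pimentel-Alarcón's algorithm computes the canonical polyadic decomposition (CPD) of a generic low-rank tensor. The setting is that of the original theorem: the tensor is noiseless, has at least three dimensions larger than one, and has rank at most its second largest dimension. The main idea is to start from the linear map whose eigenvectors are the desired factors, and to observe that the algorithm computes its matrix. Every later quantity can then be read off one formula for the columns of the tensor. The proof uses three nondegeneracy conditions, which we show are also necessary for the algorithm to return the given rank-1 terms under every choice of eigenvectors.**

## I. Introduction

A canonical polyadic decomposition (CPD) expresses a tensor using as few rank-1 terms as possible [1]. When the rank is small, it can be found from an eigenvalue problem built from two slices. This idea, often named after Jennrich, goes back to Harshman [2], [3], Sanchez and Kowalski [4], and Leurgans, Ross and Abel [5]; see [6]–[8] for recent accounts. Methods for higher-order tensors include generalized Schur decompositions [9], generating polynomials [10], and slice sampling [11]. Pimentel-Alarcón [12] gave an algorithm that reads only part of two slices and the faces through one corner. His main theorem states that it is correct with probability 1.

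Here we give a simpler proof of that theorem, for the same algorithm and under the same assumptions: no noise, generic factors, at least three nontrivial dimensions, and rank at most the second largest dimension. The eigenvalue idea is the classical one, and our contribution is to remove the matrix calculations around it. We *define* the relevant linear map by its eigenvectors, so that its diagonalization needs no derivation. We then rescale the unknown factors to agree with the computed basis, so that no permutation or scaling has to be carried through the rest of the algorithm.

### Organization of the paper

Section II contains the model, the algorithm and the entire proof. Section III compares the proof with earlier ones and credits its ingredients. Section IV shows that its nondegeneracy conditions cannot be weakened.

### Notation

We mostly follow [12].

| Object | Examples |
|---|---|
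| Scalars and indices | $K,R,\ i,k,r,s$ |
| A vector and its $i$th entry | $\mathbf u^{kr},\ \mathrm u^{kr}_i$ |
| Matrices | $\mathbf P,\mathbf Q$ |
| Tensor | $\mathcal X$ |

We write $[n]=\{1,\dots,n\}$, and $\mathbf e_i$ for a standard basis vector. A matrix with independent columns is identified with the basis they form for their span.

## II. Model and Main Results

Consider a tensor of dimensions $D_1\ge D_2\ge\dots\ge D_K$ given by

$$\mathcal X=\sum_{r=1}^R\bigotimes_{k=1}^K\mathbf u^{kr},\qquad \mathbf u^{kr}\in\mathbb R^{D_k}.\tag{1}$$

The assumptions of [12] are the following.

**A1** The vectors $\mathbf u^{kr}$ are independent random vectors, each with a density with respect to Lebesgue measure.

**A2** $K\ge3$, $R\le D_2$, and $D_3\ge2$.

The requirement $D_3\ge 2$ is implicit in [12]: the algorithm reads a second slice along the third dimension, and is undefined without it.

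Fixing all indices but the first gives a *column* of $\mathcal X$. By (1), this column is

$$\mathbf x(i_2,\dots,i_K)=\sum_{r=1}^R\big(\mathrm u^{2r}_{i_2}\cdots \mathrm u^{Kr}_{i_K}\big)\,\mathbf u^{1r}.\tag{2}$$

Below is Algorithm 1 of [12], written in terms of columns. The *coefficients* of a vector $\mathbf y$ in a basis $\mathbf B$ are computed as $(\mathbf B^{\mathsf T}\mathbf B)^{-1}\mathbf B^{\mathsf T}\mathbf y$. When $\mathbf y$ lies in the span of $\mathbf B$, these are its ordinary coordinates.

---

**Algorithm 1** (Pimentel-Alarcón [12])

**Input:** $\mathcal X$ and $R$.

**Part 1: Find a basis.**

1. Let $\mathbf P$ and $\mathbf Q$ have $i$th columns $\mathbf x(i,1,1,\dots,1)$ and $\mathbf x(i,2,1,\dots,1)$, respectively, for $i\in[R]$.
2. Let $\mathbf\Theta\in\mathbb R^{R\times R}$ hold the coefficients of the columns of $\mathbf Q$ in the basis $\mathbf P$.
3. Choose an eigenbasis $\mathbf\Gamma$ of $\mathbf\Theta$, and set $\mathbf B=[\mathbf b^1\cdots\mathbf b^R]=\mathbf P\mathbf\Gamma$.

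**Part 2: Read the faces.**

4. For $k\ge2$ and $i\in[D_k]$, take the column of $\mathcal X$ with $i_k=i$ and all other indices equal to 1. Let $\hat{\mathrm u}^{kr}_i$ be its $r$th coefficient in the basis $\mathbf B$.

**Part 3: Rescale.**

5. Let $\theta_r$ be the $r$th coefficient of the *corner column* $\mathbf x(1,\dots,1)$ in the basis $\mathbf B$.
6. Set $\hat{\mathbf u}^{1r}=\big(\theta_r/\prod_{k=2}^K\hat{\mathrm u}^{kr}_1\big)\,\mathbf b^r$.

**Output:** the vectors $\hat{\mathbf u}^{kr}$, for $k\in[K]$ and $r\in[R]$.

---

In [12], the matrices $\mathbf P,\mathbf Q,\mathbf\Theta,\mathbf B$ are called $\tilde{\mathbf U}^1,\mathbf X^{22}_R,\tilde{\mathbf\Theta}^{22}_R,\hat{\mathbf U}^1$. Step 4 follows the verbal definition of the faces given there; the accompanying display has a misprinted subscript 2.

We now prove that the algorithm is correct.

**Genericity.** Under **A1**–**A2**, the following hold with probability 1.

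**G1** $\mathbf P$ has rank $R$.

**G2** $\mathrm u^{kr}_1\neq0$ for all $k\ge2$ and all $r$.

**G3** The ratios $\mu_r:=\mathrm u^{3r}_2/\mathrm u^{3r}_1$ are distinct.

Indeed, they can fail only if one of the polynomials

$$\det(\text{first $R$ rows of }\mathbf P),\qquad \mathrm u^{kr}_1,\qquad \mathrm u^{3r}_2\mathrm u^{3s}_1-\mathrm u^{3r}_1\mathrm u^{3s}_2\quad(r\ne s)$$

vanishes. None is identically zero: the determinant equals 1 when $\mathbf u^{1r}=\mathbf e_r$, $\mathbf u^{2r}=\mathbf e_r$ and $\mathbf u^{kr}=\mathbf e_1$ for $k\ge3$. A nonzero polynomial vanishes only on a Lebesgue null set, by Fubini's theorem and induction on the number of variables. By **A1**, null sets have probability 0.

**Part 1.** By (2) and **G1**, the $R$ columns of $\mathbf P$ are independent and lie in $S:=\operatorname{span}\{\mathbf u^{11},\dots,\mathbf u^{1R}\}$. So $\mathbf P$ and $\{\mathbf u^{1r}\}_r$ are both bases of $S$. Define a linear map $M:S\to S$ by

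$$M\mathbf u^{1r}=\mu_r\mathbf u^{1r}.$$

Changing $i_3$ from 1 to 2 multiplies the $r$th term of (2) by $\mu_r$. Hence $\mathbf Q=M\mathbf P$, which says that $\mathbf\Theta$ is the matrix of $M$ in the basis $\mathbf P$. Therefore $\mathbf\Gamma$ exists, and $\mathbf B$ is an eigenbasis of $M$. By **G3**, it consists of nonzero multiples of the $\mathbf u^{1r}$, in some order.

Renumbering the terms of (1), or moving a nonzero scalar between $\mathbf u^{1r}$ and $\mathbf u^{2r}$, preserves both the set of terms and **G2**. So we may assume that $\mathbf u^{1r}=\mathbf b^r$ for every $r$.

**Parts 2 and 3.** Equation (2) now displays the coefficients of every column in the basis $\mathbf B$. Reading off those requested in steps 4 and 5 gives

$$\theta_r=\prod_{k=2}^K\mathrm u^{kr}_1,\qquad \hat{\mathbf u}^{kr}=\theta_r\,\frac{\mathbf u^{kr}}{\mathrm u^{kr}_1}\quad(k\ge2).$$

In particular $\hat{\mathrm u}^{kr}_1=\theta_r\ne0$ for $k\ge 2$, so step 6 is defined, and

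$$\bigotimes_{k=1}^K\hat{\mathbf u}^{kr}
=\theta_r\,\mathbf u^{1r}\otimes\bigotimes_{k=2}^K\frac{\hat{\mathbf u}^{kr}}{\theta_r}
=\theta_r\,\mathbf u^{1r}\otimes\bigotimes_{k=2}^K\frac{\mathbf u^{kr}}{\mathrm u^{kr}_1}
=\bigotimes_{k=1}^K\mathbf u^{kr}.\tag{3}$$

The decomposition is minimal by **G1**, since the columns of a sum of fewer than $R$ rank-1 tensors span fewer than $R$ dimensions.

This completes the proof of the following statement, which contains Theorem 1 of [12].

**Theorem 1.** *Assume* **A1**–**A2**. *With probability 1, the tensor $\mathcal X$ has rank $R$, Algorithm 1 is well defined, and for every choice of $\mathbf\Gamma$ the tensors $\bigotimes_{k=1}^K\hat{\mathbf u}^{kr}$ are the $R$ terms of (1), in some order. In particular,*

$$\mathcal X=\sum_{r=1}^R\bigotimes_{k=1}^K\hat{\mathbf u}^{kr}.$$

## III. Comparison with Earlier Proofs

The only earlier proof of Theorem 1 that we know is the one in [12]. The table shows what replaces each of its stages.

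| Task | In [12] | Here |
|---|---|---|
| Locate the columns | Iteration over auxiliary tensors of increasing order | Formula (2) |
| Identify the basis | Factor the slices, compare their coefficients in different bases, and solve a change-of-basis equation | $\mathbf Q=M\mathbf P$ |
| Identify the other factors | Factor each face, and move permutation and diagonal matrices through it | Read (2) again |
| Find the weights | Show that weights exist, then solve for them from two expansions of a column | The cancellation (3) |

Our proof also checks two points that [12] leaves unstated: the eigenvalues are distinct, and the final division is by a nonzero number.

The shortest related arguments we know are the standard analyses of the two-slice method for third-order tensors; see [7, Sec. 1] and the summary in [11, Sec. 1.2.3]. They factor two slices as triple matrix products, invert or pseudo-invert one, and multiply out to exhibit a diagonalization. They then recover the remaining factors from a Khatri–Rao factorization of an unfolding, or from a second eigendecomposition, a pairing of eigenvalues and a linear system. To give Theorem 1, they would still need an analysis of the faces and of the rescaling in order $K$. Section II treats every $K\ge3$ at once, with no slice factorization, inverse identity, unfolding or pairing.

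The ingredients themselves are known. The map $M$ is the classical two-slice operator $\mathbf Q\mathbf P^\dagger$, restricted to $S$ [3]–[5]. Equation (3) is the reconstruction of a rank-1 tensor from the fibers through a nonzero entry, familiar from cross approximation [13], and a similar rescaling appears in [11, Algorithm 4]. Conditions like **G1**–**G2** appear in [10]. Shortening a CPD proof by avoiding coordinates has a precedent in Landsberg's proof of Kruskal's theorem [14]. No result from these works is assumed in Section II.

## IV. Handling Non-Generic Tensors

Assumption **A1** served only to establish **G1**–**G3**. We now show that these conditions are exactly what the algorithm needs to recover the terms of (1).

Assume **A2**, and let the vectors $\mathbf u^{kr}$ be arbitrary. Say that Algorithm 1 *succeeds* if steps 2 and 3 can be carried out and, for every choice of $\mathbf\Gamma$, step 6 is defined and the output terms are those of (1), in some order. Section II shows that **G1**–**G3** imply success.

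Conversely, suppose that the algorithm succeeds. Step 2 inverts $\mathbf P^{\mathsf T}\mathbf P$, which gives **G1**.

By steps 4 and 5, $\hat{\mathrm u}^{kr}_1=\theta_r$ for all $k\ge2$, so step 6 requires $\theta_r\neq0$. The corner column of the $r$th output term is then $\theta_r\mathbf b^r\ne\mathbf 0$. Hence every term of (1) has a nonzero corner column, which gives **G2**.

The map $M$ is now defined, and $\mathbf\Theta$ is its matrix in the basis $\mathbf P$, as before. Suppose that $\mu_r=\mu_s$ for some $r\neq s$. Replacing $\mathbf u^{1r}$ by $\mathbf u^{1r}+\mathbf u^{1s}$ gives another eigenbasis of $M$, which step 3 may select as $\mathbf B$. One output term then has a nonzero column parallel to $\mathbf u^{1r}+\mathbf u^{1s}$. No term of (1) has such a column, because $\mathbf u^{11},\dots,\mathbf u^{1R}$ are linearly independent. This contradiction gives **G3**, and we obtain the following characterization.

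**Theorem 2.** *Assume* **A2**, *and let $\mathcal X$ be given by (1) with arbitrary real vectors $\mathbf u^{kr}$. Algorithm 1 succeeds, in the sense above, if and only if* **G1**–**G3** *hold.*

## V. Conclusions

Under **A1**–**A2**, the correctness of Pimentel-Alarcón's algorithm follows from a genericity check and two readings of the column formula (2). The first identifies the matrix that the algorithm diagonalizes. The second gives the output explicitly. The argument concerns exact arithmetic on noiseless input and says nothing about numerical stability, which can fail for two-slice methods [7].
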